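# Approachability with Few Responses: The Oracle Complexity of Unknown Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approachability for unknown games, the target is built from a response function, and each evaluation of this function is an offline optimization problem. Existing strategies make about $\varepsilon^{-2}$ evaluations to get within $\varepsilon$ of the target. We ask how many are needed. When the target is read at the exact average of the opponent's moves, the minimax number is of order $1/\varepsilon$ with one objective and $1/\varepsilon^2$ with two or more. It drops to a logarithm when the dimensions are fixed and these moves are not nearly degenerate. For the convex hull of all response payoffs, it is of order $d\ln\bigl(1+1/(d\varepsilon^2)\bigr)$, uniformly in the number $d\geq6$ of objectives, and this saving costs nothing in the rate of convergence. Two notions of achievability that coincide for continuous targets thus have exponentially different costs. We apply the results to global costs and to sample path constraints.

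## 1. Introduction

In the approachability problem of Blackwell (1956), a decision-maker steers her average vector payoff toward a target set while an opponent tries to prevent it. Mannor, Perchet and Stoltz (2014) extended the theory to unknown games, where the opponent draws the payoffs of all actions from a set that the decision-maker does not know. Their targets $\varphi^\Psi$ are defined by a *response function* $\Psi$, which says what she would play if she saw the payoffs in advance. In applications, a call to $\Psi$ solves a load-balancing problem or a constrained program, and these calls are the expensive step.

**How many calls does a given accuracy cost?** The strategy of Bernstein and Shimkin (2015) for known games makes $T$ calls in $T$ rounds and has error $T^{-1/2}$. That of Mannor et al. makes $\sqrt T$ calls and has error $T^{-1/4}$. Mannor et al. (Section 5.2.2) propose the number of costly operations as an explanation of the two rates. In both cases, $N$ calls give an error of order $N^{-1/2}$. We ask whether this exchange rate is forced.

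**The answer depends on how the target is read.** With $A$ actions and $d$ objectives, we obtain the following numbers of calls for accuracy $\varepsilon$ and a large enough horizon $T$.

| Target | Calls | Reference |
|---|---|---|
| Read at the exact average, $d\geq 2$ | $\Theta(\varepsilon^{-2})$ | Theorem 1 |
| Read at the exact average, $d=1$ | $\Theta(\varepsilon^{-1})$, even for $A=4$ | Theorem 2 |
| Read at the exact average, moves of width $\geq\omega$ | $O\bigl(Ad\ln(AT/\omega)\bigr)$ | Theorem 3 |
| Convex hull of all response payoffs, $d\geq6$ | $\Theta\bigl(d\ln(1+1/(d\varepsilon^2))\bigr)$ | Theorems 4 and 5 |

The strategy of Mannor et al. is therefore optimal in calls for its own worst-case guarantee, already with two objectives. On the other hand, in any fixed finite game, $O(\ln T)$ calls give the same guarantee up to a factor $O((\ln T)^{1/4})$. The rate of Bernstein and Shimkin is attained with $O(d\ln T)$ calls in place of $T$.

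**Short literature review.** The closest works are the two just mentioned. Their recent descendants call the response function once per round (Anagnostides et al., 2026) or once per epoch (the efficient strategy of Marinov et al., 2026). Garber and Massalha (2025) study approachability with approximation oracles for the action sets and make polynomially many calls. Trade-offs between regret and linear optimization calls were obtained by Aggarwal (2026) and Weibel et al. (2026). Their oracle describes the feasible actions, whereas ours describes the target. We know of no earlier lower bound, and of no logarithmic upper bound, on calls to a response function.

Our strategies combine the dual view of approachability (Abernethy et al., 2011), continuous exponential weights (Cover, 1991), and the center-of-gravity method (see Nemirovski and Yudin, 1983). Cuts through the barycenter of a log-concave density also appear in contextual search (Paes Leme et al., 2022). Using Šidák's inequality to measure polytopes with few facets goes back to Gluskin (1988). Our second example encodes past signs in points of rapidly growing size. It adapts the classical argument for thresholds (Littlestone, 1988) and is close in spirit to a construction of Chen et al. (2026) for linear regression.

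**Outline.** Section 2 defines the aims. Section 3 proves the two polynomial lower bounds, and Section 4 gives a strategy that escapes them on sequences of non-negligible width. Section 5 treats the convex hull of the response payoffs. Section 6 contains the applications.

## 2. Setup, notation, and aims

**Setting.** All norms are Euclidean. The action set $\mathcal A$ has $A\geq2$ elements, and
$$\mathcal M=\bigl\{m=(m_a)_{a\in\mathcal A}\in(\mathbb R^d)^{\mathcal A}:\ \|m_a\|\leq1\text{ for all }a\bigr\}.$$
At round $t=1,\dots,T$, the decision-maker picks $x_t\in\Delta(\mathcal A)$ and the opponent picks $m_t$ in a convex set $\mathcal K\subseteq\mathcal M$ unknown to her. She observes $m_t$ and receives $x_t\odot m_t=\sum_a x_{t,a}m_{t,a}$. The averages of her payoffs and of the $m_t$ are denoted by $\bar r_T$ and $\bar m_T$. Unlike Mannor et al., we assume that she knows $T$ and a bound on the payoffs, normalized to $1$.

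She accesses the response function $\Psi:\mathcal M\to\Delta(\mathcal A)$ only through *calls*. Between rounds, she may ask for $\Psi(m)$ at any points $m\in\mathcal M$, chosen adaptively. No regularity of $\Psi$ is assumed.

**Two aims.** For $m\in\mathcal K$, let
$$\mathcal F^\Psi(m)=\Bigl\{\sum_i p_i\,\Psi(m^i)\odot m^i:\ \sum_i p_im^i=m\Bigr\},$$
where the sums range over the finite convex decompositions of $m$ in $\mathcal K$. Given a closed set $\mathcal C$ with $\alpha$-expansions $\mathcal C_\alpha$, the target function of Mannor et al. is
$$\varphi^\Psi(m)=\sup_{c\in\mathcal F^\Psi(m)}\operatorname{dist}(c,\mathcal C).$$
We also set $\mathcal S^\Psi=\operatorname{co}\{\Psi(m)\odot m:m\in\mathcal K\}$ and consider the two errors
$$e^{\rm avg}_T=\operatorname{dist}\bigl(\bar r_T,\mathcal F^\Psi(\bar m_T)\bigr),\qquad e^{\rm set}_T=\operatorname{dist}\bigl(\bar r_T,\mathcal S^\Psi\bigr).$$

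The first error bounds $\operatorname{dist}(\bar r_T,\mathcal C_{\varphi^\Psi(\bar m_T)})$ for every $\mathcal C$. Convergence of this distance to $0$ is the strong notion of achievability of Mannor et al.

The second error is the one controlled by Bernstein and Shimkin. It also covers the weak notion of achievability, which asks that $(\bar m_T,\bar r_T)$ approach the graph of $m\mapsto\mathcal C_{\varphi^\Psi(m)}$. Indeed, for the lifted payoffs $(m,m_a)/\sqrt{A+1}$, of dimension $(A+1)d$, the set $\mathcal S^\Psi$ is the rescaled graph of $\mathcal F^\Psi$. Mannor et al. show that the two notions agree for continuous target functions.

**Definition.** $N^{\rm avg}(\varepsilon,d)$ is the least $N$ such that, for every $A$ and all large enough $T$, some possibly randomized strategy with at most $N$ calls ensures $\mathbb E\,e_T^{\rm avg}\leq\varepsilon$ for all $\mathcal K$, all $\Psi$ and all opponents. The quantity $N^{\rm set}(\varepsilon,d)$ is defined likewise.

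### 2.1 What a block of rounds provides

Our strategies play $n$ blocks of $h$ rounds. We take $T=nh$, since fewer than $n$ leftover rounds increase either error by at most $2n/T$.

**Lemma 1.** *Given $\lambda\in\mathbb R^d$, the decision-maker can play $h$ rounds without calls so that the following holds. If $\mu$ is the opponent's average move and $r$ her average payoff on these rounds, she can compute a vector $r'$ with*
$$\|r'-r\|\leq\rho_h:=\sqrt{2(\ln A)/h},\qquad\|r'\|\leq\sqrt2,\qquad\langle\lambda,r'\rangle\leq\min_{x\in\Delta(\mathcal A)}\langle\lambda,x\odot\mu\rangle.$$

**Proof.** The case $\lambda=0$ is trivial, so assume $\|\lambda\|=1$. Exponential weights on the losses $\langle\lambda,m_{t,a}\rangle\in[-1,1]$ has regret at most $h\rho_h$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $r'$ be the projection of $r$ onto the half-space defined by the last inequality. Only the coordinate along $\lambda$ changes. It moves by at most $\rho_h$ and stays in $[-1,1]$. ∎

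We call this *playing a block in direction $\lambda$*. For block $k$, we write $\lambda_k,\mu_k,r'_k$ and $c_k=\Psi(\mu_k)\odot\mu_k$. Whether or not $c_k$ is ever computed, we have
$$\langle\lambda_k,r'_k\rangle\leq\langle\lambda_k,c_k\rangle,\qquad\|r'_k-c_k\|^2\leq(1+\sqrt2)^2\leq6.\tag{1}$$

### 2.2 The baseline: one call per block

Up to details, Mannor et al. take $\lambda_k=\delta_{k-1}$, where $\delta_k=\sum_{j\leq k}(r'_j-c_j)$. By (1), $\|\delta_n\|^2\leq6n$. When $d=1$, each increment has size at most $2$ and a nonpositive product with $\delta_{k-1}$, so $|\delta_n|\leq2$. The average of the $c_k$ lies in $\mathcal F^\Psi(\bar m_T)$. Letting $h$ grow, we get
$$N^{\rm avg}(\varepsilon,d)=O(\varepsilon^{-2}),\qquad N^{\rm avg}(\varepsilon,1)=O(\varepsilon^{-1}).\tag{2}$$

## 3. Two examples where polynomially many calls are needed

We show that both bounds in (2) are tight, even when the decision-maker only aims at $\mathcal C_{\varphi^\Psi(\bar m_T)}$ for the known set $\mathcal C=\{0\}$. The instances are random. A lower bound on the average error yields one instance with at least that expected error.

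**A common scheme.** Let $v\mathbf 1$ be the move in which all actions pay $v$. In both examples, $\mathcal K$ contains $v\mathbf 1$ whenever $\|v\|\leq1$, and there is a linear map $H$ with $H(v\mathbf 1)=v$ and
$$\|\Psi(m)\odot m-H(m)\|\leq\tau\quad\text{for all }m\in\mathcal K.\tag{3}$$
By linearity, $\varphi^\Psi(m)\leq\|H(m)\|+\tau$.

Let $T\geq2J$. The opponent plays $j\leq J$ phases of $\lfloor T/(2J)\rfloor\geq T/(4J)$ rounds each. In phase $i$, he repeats a move $m^i$ with $\|H(m^i)\|\leq1$. At least half of the rounds then remain, and he fills them with the move $v\mathbf 1$ that makes $H(\bar m_T)=0$. If $r^i$ is the average payoff in phase $i$, it follows that
$$\operatorname{dist}\bigl(\bar r_T,\mathcal C_{\varphi^\Psi(\bar m_T)}\bigr)\geq\frac1{4J}\Bigl\|\sum_{i\leq j}\bigl(r^i-H(m^i)\bigr)\Bigr\|-\tau.\tag{4}$$
Below, $\xi_1,\dots,\xi_J$ are independent uniform signs.

### 3.1 With two objectives, the baseline cannot be improved

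**Theorem 1.** *Let $d=2$, $\mathcal C=\{0\}$, $N\geq1$ and $T\geq4N$. There is $A=2N+O(\sqrt N)$ such that, for every strategy making at most $N$ calls, some $\mathcal K$, $\Psi$ and sequence of moves give*
$$\mathbb E\operatorname{dist}\bigl(\bar r_T,\mathcal C_{\varphi^\Psi(\bar m_T)}\bigr)\geq\frac1{23\sqrt N}.$$

Each phase without a call will create an error, and later phases will only offer directions in which it cannot be repaired.

**Proof.** *The instance.* Let $J=2N$ and $\tau=1/(20\sqrt J)$. Set $V_0=0$ and $V_j=V_{j-1}+\xi_ju_j$, where $u_j$ is a unit vector orthogonal to $V_{j-1}$, chosen by a fixed rule. Then $\|V_J\|=\sqrt J$. Independently, draw $\gamma_1,\dots,\gamma_J$ uniformly on the unit circle.

The actions are $0,1,\dots,J$ together with $\lceil2\pi/\tau\rceil$ equally spaced unit vectors $\nu$. Define
$$m^j_0=0,\qquad m^j_i=\tau\gamma_j\,\mathbb I_{\{i=j\}}\quad(1\leq i\leq J),\qquad m^j_\nu=\operatorname{sign}(\langle u_j,\nu\rangle)\,u_j.$$
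Let $\mathcal K_j$ be the convex hull of $m^1,\dots,m^j$ and of the moves $v\mathbf 1$ with $\|v\|\leq1$. Set $\mathcal K=\mathcal K_J$ and
$$H(m)=m_0+\frac1\tau\sum_{j=1}^J\langle\gamma_j,m_j-m_0\rangle\,\xi_ju_j,\qquad\text{so that }H(m^j)=\xi_ju_j.$$

Given a unit vector $\lambda$, pick an action $\nu$ with $\|\lambda-\nu\|\leq\tau/2$. The signs of $\langle u_j,\nu\rangle$ and $\langle u_j,\lambda\rangle$ can differ only if $|\langle u_j,\lambda\rangle|\leq\tau/2$. Hence $\langle\lambda,m^j_\nu\rangle\geq|\langle\lambda,u_j\rangle|-\tau$ for all $j$, and so $\langle\lambda,m_\nu\rangle\geq\langle\lambda,H(m)\rangle-\tau$ on $\mathcal K$. By separation, $H(m)$ is within $\tau$ of $\operatorname{co}\{m_a:a\in\mathcal A\}$.

On $\mathcal K$, let $\Psi(m)$ be the minimizer of $x\mapsto\|x\odot m-H(m)\|$ with least norm. Then (3) holds. Outside $\mathcal K$, let $\Psi$ be action $0$. The opponent plays all $J$ phases.

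*Calls say nothing about future phases.* Let $\mathcal G_j$ be generated by $(\xi_i,\gamma_i)_{i\leq j}$ and by the randomness of the strategy. Consider a modified run in which calls outside $\mathcal K_j$ return action $0$. Until $m^{j+1}$ is first observed, this run is $\mathcal G_j$-measurable. For a point $m\in\mathcal K\setminus\mathcal K_j$, the vector $m_i-m_0$ is a positive multiple of $\gamma_i$ for some $i>j$. Each call of the modified run is such a point with probability zero. The true run therefore agrees with it almost surely up to that time.

*The error.* Write $r^j=\beta_ju_j+\zeta_j$, where $|\beta_j|\leq1$ comes from the actions $\nu$ and $\|\zeta_j\|\leq\tau$ comes from action $j$. Since $\beta_j$ is $\mathcal G_j$-measurable, $(V_j)$ is a martingale, and $\langle u_j,V_j\rangle=\xi_j$,
$$\mathbb E\bigl[\beta_j\langle u_j,V_J\rangle\bigr]=\mathbb E[\beta_j\xi_j].$$
Let $B_j$ be the event that a call is made between two rounds of phase $j$. Both $B_j$ and $\beta_j\mathbb I_{B_j^c}$ are determined by $\mathcal G_{j-1}$ and $\gamma_j$, so they are independent of $\xi_j$. Thus $\sum_j\mathbb E[\beta_j\xi_j]\leq\sum_j\mathbb P(B_j)\leq N$, and
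$$\sqrt J\;\mathbb E\Bigl\|\sum_j(\xi_j-\beta_j)u_j\Bigr\|\geq\mathbb E\Bigl\langle V_J,\sum_j(\xi_j-\beta_j)u_j\Bigr\rangle\geq J-N=\frac J2.$$
By (4), the expected error is at least
$$\frac{\sqrt J/2-\tau J}{4J}-\tau=\frac1{16\sqrt J}\geq\frac1{23\sqrt N}.\qquad∎$$

### 3.2 Fixing the number of actions is not enough

**Theorem 2.** *Let $d=1$, $A=4$, $\mathcal C=\{0\}$, $N\geq1$ and $T\geq8N$. For every strategy making at most $N$ calls, some $\mathcal K$, $\Psi$ and sequence of moves give*
$$\mathbb E\operatorname{dist}\bigl(\bar r_T,\mathcal C_{\varphi^\Psi(\bar m_T)}\bigr)\geq\frac1{128N}.$$

Here $H$ has a single unknown coefficient. Each phase will require one more of its digits, while a call will reveal at most two new digits on average.

**Proof.** *The instance.* Let $J=4N$, $\tau=1/(32J)$, $L=2+1/\tau$ and $t_j=\sum_{i\leq j}\xi_iL^{-i}$. Write $m\in\mathbb R^4$ uniquely as $v\mathbf 1+(b,-b,y,z)$, and define
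$$G_j(m)=L^J(t_jy-z),\qquad R_j(m)=\frac{L^{J-j}|y|}{L-1},\qquad H(m)=v+G_J(m).$$
Then $|G_J-G_j|\leq R_j$. Moreover, $G_j-G_{j-1}=\xi_jL^{J-j}y$ has absolute value $(L-1)R_j$. Let $\mathcal K=\{m\in\mathcal M:|G_J(m)|\leq b\}$.

To compute $\Psi(m)$, read the signs in order and stop at the first $j\geq0$ such that
$$j=J,\qquad\text{or}\qquad R_j\leq\tau,\qquad\text{or}\qquad|G_j|>1+R_j.$$
Return the mixture of the first two actions whose payoff is closest to $v+G_j$, or action $1$ if $b=0$. On $\mathcal K$ we have $|G_J|\leq b\leq1$, which excludes the third case. Hence $|G_j-G_J|\leq\tau$. As $v+G_J$ is an available payoff, (3) follows.

The moves are $m^j=(1,-1,y_j,t_{j-1}y_j)$ with $y_j=L^{j-J}/2$. The move $m^j$ depends only on $\xi_1,\dots,\xi_{j-1}$. It belongs to $\mathcal K$ because
$$H(m^j)=\frac12\sum_{i\geq j}\xi_iL^{j-i}\in[-1,1].$$

*Few signs are exposed early.* Consider the run with all $J$ phases. Call $\xi_i$ *exposed* once a call has read it or $m^{i+1}$ has been observed. The exposed signs form an initial segment. Given them and the past play, the other signs are independent and uniform.

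When a call reads an unexposed sign $\xi_j$, the reading stops there with conditional probability at least $1/2$. Indeed, either $R_j\leq\tau$, or one of the two values of $\xi_j$ gives
$$|G_j|\geq(L-1)R_j=R_j+R_j/\tau>1+R_j.$$
There are at most $N$ stops, so the calls expose at most $2N=J/2$ signs in expectation. Only a call can expose $\xi_j$ before the end of phase $j$. Hence, for some deterministic $j$, the sign $\xi_j$ is still unexposed at that time with probability at least $1/2$.

*The error.* Let the opponent stop after this phase $j$. On the event above, $\sum_{i\leq j}r^i$ is determined by the past play. In contrast, $\sum_{i\leq j}H(m^i)$ is affine in $\xi_j$, with coefficient at least $1/2$. The absolute value of their difference thus has conditional expectation at least $1/2$. By (4), the expected error is at least $1/(16J)-\tau=1/(128N)$. ∎

Together with (2), and padding with zeros when $d>2$, these theorems give the following.

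**Corollary 1.** *As $\varepsilon\to0$, $N^{\rm avg}(\varepsilon,1)=\Theta(\varepsilon^{-1})$ and $N^{\rm avg}(\varepsilon,d)=\Theta(\varepsilon^{-2})$ for all $d\geq2$, with universal constants.*

## 4. A strategy with logarithmically many calls

The first example has many actions, and the moves of the second span a very thin set. We now show that, for fixed $d$, these are the only obstacles.

The *width* of $m_1,\dots,m_T$ is the minimum of $\max_{s,t}\langle\theta,m_s-m_t\rangle$ over the unit vectors $\theta$ parallel to their affine hull. It is $+\infty$ if all the $m_t$ are equal. Note that the moves need not span the whole space.

We use four classical facts; see Appendix B.

**Lemma 2.**

1. *Under a log-concave density, a half-space that does not contain the barycenter has probability at most $1-1/\mathrm e\leq\mathrm e^{-0.458}$.*
2. *If $X\geq0$ has a log-concave density, then $\mathbb E\,\mathrm e^{-\eta X}\leq1/(1+\eta\,\mathbb EX)$ for all $\eta\geq0$.*
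3. *If $w$ is a Gaussian vector with covariance $\beta I$ conditioned on a convex set with nonempty interior, then $\mathbb E\,\mathrm e^{\langle u,w-\mathbb Ew\rangle}\leq\mathrm e^{\beta\|u\|^2/2}$ for all $u$.*
4. *For a centered Gaussian vector, the probability of a finite intersection of symmetric slabs is at least the product of their probabilities.*

### 4.1 Description and analysis of the strategy

Fix $\omega\in(0,1]$ and set
$$D=(A+1)d+1,\qquad L=4AT/\omega,\qquad\Lambda=\ln(2L),\qquad\eta=\sqrt{D\Lambda/n}.$$
A point $w=(\lambda,\theta,s)\in\mathbb R^d\times(\mathbb R^d)^{\mathcal A}\times\mathbb R=\mathbb R^D$ stands for the conjecture that $\langle\lambda,\Psi(m)\odot m\rangle$ is bounded by the affine function $\ell_w(m)=\langle\theta,m\rangle+s$. The strategy weighs these conjectures. It calls $\Psi$ only when it already knows that the answer will refute their barycenter.

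> **Strategy 1.** Let $f_0$ be the indicator of $\{\|\lambda\|\leq1,\ \|(\theta,s)\|\leq L\}$. For blocks $k=1,\dots,n$:
>
> 1. Let $w_k=(\lambda_k,\theta_k,s_k)$ be the barycenter of $f_{k-1}$, and play a block in direction $\lambda_k$.
> 2. Define $g_k(w)=\langle\lambda,r'_k\rangle-\ell_w(\mu_k)$.
> 3. If $g_k(w_k)\leq0$, the block is *silent*: set $f_k=f_{k-1}\,\mathrm e^{\eta g_k}\,\mathbb I_{\{g_k\leq3\}}$.
> 4. Otherwise, call $\Psi$ at $\mu_k$ and set $f_k=f_{k-1}\,\mathbb I_{\{\langle\lambda,c_k\rangle\leq\ell_w(\mu_k)\}}$.

**Theorem 3.** *Assume $n\geq225D\Lambda$. For all $\mathcal K$, $\Psi$ and opponents, Strategy 1 makes at most $28D\Lambda$ calls. If the moves have width at least $\omega$, then*
$$e_T^{\rm avg}\leq7\sqrt{D\Lambda/n}+\rho_h.$$

**Comments on the result.** Balancing the two terms gives an error $O\bigl((D\Lambda\ln A/T)^{1/4}\bigr)$. If the opponent picks from a finite set, the width is bounded below by a positive constant. The choice $\omega=1/T$ then works for all large $T$, with $O(Ad\ln T)$ calls and without knowledge of that set.

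Theorem 2 shows that the dependence on $\omega$ cannot be removed. Theorem 1 shows that the factor $A$ is needed, up to a logarithm. Indeed, its moves form a simplex whose barycentric coordinates are $O(J/\tau)$-Lipschitz, so their width is only polynomially small in $A$.

**Proof.** Let $N$ be the number of calls and $I_k=\int f_k$. The functions $f_k$ are log-concave. We bound $I_n/I_0$ from both sides.

*Upper bound.* If block $k$ makes a call, then (1) gives
$$\langle\lambda_k,c_k\rangle\geq\langle\lambda_k,r'_k\rangle>\ell_{w_k}(\mu_k).$$
The retained half-space misses $w_k$, so $I_k\leq\mathrm e^{-0.45}I_{k-1}$.

If block $k$ is silent, draw $w$ with density proportional to $f_{k-1}$ and set $X=3-g_k(w)$. Then $\mathbb EX\geq3$. Conditioning on $X\geq0$ preserves log-concavity and can only increase the mean. By Lemma 2(2),
$$\frac{I_k}{I_{k-1}}\leq\mathrm e^{3\eta}\,\mathbb E\bigl[\mathrm e^{-\eta X}\mid X\geq0\bigr]\leq\frac{\mathrm e^{3\eta}}{1+3\eta}\leq\mathrm e^{9\eta^2/2}.$$
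This estimate does not involve the range of $g_k$, which can be of order $L$. That is why $\omega$ will enter only through a logarithm. Summing over the blocks,
$$\ln(I_n/I_0)\leq4.5\,D\Lambda-0.45\,N.\tag{5}$$

*Valid conjectures.* Let $E$ be the finite set of all the $m_t$ and $\mu_k$. Call $w$ *valid* if $f_0(w)=1$ and
$$\langle\lambda,\Psi(m)\odot m\rangle\leq\ell_w(m)\quad\text{for all }m\in E.$$
Valid points form a convex set. They satisfy $g_k\leq\|r'_k-c_k\|\leq3$, so no indicator ever removes them.

The unit ball $\mathcal B$ centered at $(0,0,A)$ consists of valid points, since $\|(\Psi(m)\odot m,m,1)\|\leq\sqrt{A+2}\leq A$. In particular, all the $I_k$ are positive. On $\mathcal B$ we have $g_k\geq-A-\sqrt{A+3}\geq-3A$.

*A valid conjecture witnessing the error.* Let $F\subseteq\mathcal F^\Psi(\bar m_T)$ be the polytope obtained from the decompositions of $\bar m_T$ in $E$. Let $\bar r'$ be the average of the $r'_k$ and $\Delta=\operatorname{dist}(\bar r',F)$. Choose $\|\lambda^*\|\leq1$ with
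$$\Delta=\langle\lambda^*,\bar r'\rangle-\max_{c\in F}\langle\lambda^*,c\rangle.$$
By linear programming duality, this maximum equals $\ell^*(\bar m_T)$ for an affine function $\ell^*=\langle\theta^*,\cdot\rangle+s^*$ that dominates $m\mapsto\langle\lambda^*,\Psi(m)\odot m\rangle$ on $E$. We may take $\theta^*$ parallel to the affine hull of the moves.

The numbers $\ell^*(m_t)$ are at least $-1$ and their average is at most $1$, so they lie in $[-1,2T-1]$. Therefore $\|\theta^*\|\leq2T/\omega$ and $|s^*|\leq1+\sqrt A\,\|\theta^*\|$, which gives $\|(\theta^*,s^*)\|\leq L$. Thus $w^*=(\lambda^*,\theta^*,s^*)$ is valid, and $\sum_kg_k(w^*)=n\Delta$.

*Lower bound.* Let $\alpha=1/(2L)\leq1/(8AT)$. All points of the ball $(1-\alpha)w^*+\alpha\mathcal B$ are valid and satisfy
$$\sum_{k\text{ silent}}g_k\ \geq\ n\Delta-3N-3\alpha n-3A\alpha n\ \geq\ n\Delta-3N-1.$$
This ball has radius $1/(2L)$, while $f_0$ is supported in a ball of radius $2L$. Hence
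$$\ln(I_n/I_0)\geq\eta(n\Delta-3N-1)-2D\Lambda.$$

With (5) and $\eta\leq1/15$, we obtain $\eta n\Delta+N/4\leq7D\Lambda$. So $N\leq28D\Lambda$ and $\Delta\leq7\eta$, and it remains to use $\|\bar r_T-\bar r'\|\leq\rho_h$. For moves of smaller width, the same argument with $w^*$ and $\Delta$ replaced by $0$ still bounds $N$. ∎

## 5. The number of calls for a fixed target set

For the error $e^{\rm set}_T$, neither the number of actions nor the width affects the number of calls, and we can determine its order in all regimes of $d$ and $\varepsilon$.

### 5.1 Description and analysis of the strategy

In this section,
$$D=d+1,\qquad\Lambda=\ln(1+n/D),\qquad\beta=8D\Lambda/n.$$
The inequalities $x/(1+x)\leq\ln(1+x)\leq x$ give $1\leq8/\beta\leq\mathrm e^\Lambda$.

> **Strategy 2.** Let $Z_0=0$ and $W_0=\mathbb R^D$. For blocks $k=1,\dots,n$:
>
> 1. Let $w_k=(\lambda_k,s_k)$ be the mean of the law $\mathcal N(\beta Z_{k-1},\beta I)$ conditioned on $W_{k-1}$.
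> 2. Play a block in direction $\lambda_k$, and set $z_k=(r'_k,1)$.
> 3. If $\langle w_k,z_k\rangle\leq0$, set $Z_k=Z_{k-1}+z_k$ and $W_k=W_{k-1}$.
> 4. Otherwise, call $\Psi$ at $\mu_k$. With $y_k=(c_k,1)$, set $Z_k=Z_{k-1}+z_k-y_k$ and $W_k=W_{k-1}\cap\{w:\langle w,y_k\rangle\leq0\}$.

**Theorem 4.** *For all $n,h,\mathcal K,\Psi$ and opponents, Strategy 2 makes at most*
$$360\,(d+1)\ln\Bigl(1+\frac n{d+1}\Bigr)$$
*calls and ensures $e_T^{\rm set}\leq7/\sqrt n+\rho_h$. If $\mathcal K$ is compact and known, a variant with $n=T$ obeys the same bound on calls and ensures $e^{\rm set}_T\leq7/\sqrt T$.*

**Comments on the result.** The error bound does not depend on $d$ and has the same order as that of the baseline. The *mode* of the law in step 1 is the projection of $\beta Z_{k-1}$ onto the polar cone of the answers received so far. This is the direction that a Blackwell-type strategy would use. Taking the *mean* instead makes every call remove a constant fraction of the mass.

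**Proof.** Let $N$ be the number of calls, and let
$$I_k=\mathbb E\bigl[\mathrm e^{\langle w,Z_k\rangle}\mathbb I_{\{w\in W_k\}}\bigr],\qquad w\sim\mathcal N(0,\beta I).$$
Each $W_k$ contains a neighborhood of $(0,-1)$, so $I_k>0$.

*Upper bound.* Write $\mathbb E_k$ for the expectation under the law of step 1. In a block without a call, Lemma 2(3) and $\|z_k\|^2\leq3$ give
$$I_k/I_{k-1}=\mathbb E_k\,\mathrm e^{\langle w,z_k\rangle}\leq\mathrm e^{3\beta/2}.$$
In a block with a call, (1) gives $\langle w_k,y_k\rangle\geq\langle w_k,z_k\rangle>0$ and $\|z_k-y_k\|^2\leq6$. By the Cauchy–Schwarz inequality and Lemma 2(1) and (3),
$$\frac{I_k}{I_{k-1}}\leq\Bigl(\mathbb E_k\,\mathrm e^{2\langle w,z_k-y_k\rangle}\Bigr)^{1/2}(1-1/\mathrm e)^{1/2}\leq\mathrm e^{6\beta-0.229}.$$
Hence
$$\ln I_n\leq6\beta n-0.229\,N.\tag{6}$$

*Lower bound.* Let $\Delta=\operatorname{dist}(\sum_kr'_k,\,n\mathcal S^\Psi)$. Choose $\|\lambda\|\leq1$ such that $\Delta=\langle\lambda,\sum_kr'_k\rangle-n\sigma$, where $\sigma=\sup_{c\in\mathcal S^\Psi}\langle\lambda,c\rangle\in[-1,1]$. Set
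$$w^0=\frac{\beta\Delta}3(\lambda,-\sigma)-\beta\,(0,1).$$
Every answer satisfies $\langle w^0,y_k\rangle\leq-\beta$. Consequently,
$$\langle w^0,Z_n\rangle\geq\beta(\Delta^2/3-n),\qquad\text{while}\qquad\|w^0\|^2\leq\beta^2(\Delta^2/3+2).$$

Let $Q$ be the intersection of the $N$ slabs $\{u:|\langle u,y_k\rangle|\leq\beta\}$, so that $w^0+Q\subseteq W_n$. Substituting $w=w^0+u$, we get for $u\sim\mathcal N(0,\beta I)$
$$I_n\geq\mathrm e^{\langle w^0,Z_n\rangle-\|w^0\|^2/(2\beta)}\;\mathbb E\bigl[\mathrm e^{\langle u,Z_n-w^0/\beta\rangle}\mathbb I_{\{u\in Q\}}\bigr]\geq\mathrm e^{\beta(\Delta^2/6-n-1)}\,\mathbb P(u\in Q).$$
The last step uses the symmetry of $Q$.

The density of $u$ is at least $(\beta/8)^{D/2}\geq\mathrm e^{-D\Lambda/2}$ times that of $u'\sim\mathcal N(0,(\beta^2/8)I)$. Since $\|y_k\|^2\leq2$, the variable $\langle u',y_k\rangle$ has standard deviation at most $\beta/2$. Each slab thus contains $u'$ with probability at least $0.954\geq\mathrm e^{-0.048}$. By Lemma 2(4),
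$$\ln I_n\geq\beta(\Delta^2/6-n-1)-D\Lambda/2-0.048\,N.$$

Combining this with (6) gives
$$\beta\Delta^2/6+0.18\,N\ \leq\ 8\beta n+D\Lambda/2\ =\ \tfrac{129}{16}\,\beta n\ =\ 64.5\,D\Lambda.$$
So $\Delta\leq7\sqrt n$ and $N\leq360D\Lambda$. Finally, $e_T^{\rm set}\leq\Delta/n+\rho_h$.

*Known games.* Use blocks of one round. Following Bernstein and Shimkin, take a saddle point $(x_k,\tilde m_k)$ of $\min_x\max_{m\in\mathcal K}\langle\lambda_k,x\odot m\rangle$. Play $x_k$ and set $r'_k=x_k\odot m_k$. When a call is due, make it at $\tilde m_k$ and use $c_k=\Psi(\tilde m_k)\odot\tilde m_k\in\mathcal S^\Psi$. Then (1) holds, and the proof applies without the term $\rho_h$. ∎

### 5.2 Can one do with fewer calls?

Only by a constant factor. The next theorem is proved in Appendix A.

**Theorem 5.** *There is a universal constant $c>0$ such that the following holds. Let $N\geq1$ and $1\leq q\leq d/6$ be integers, let $A=2^q$, and let $T$ be large enough. For every strategy making at most $N$ calls, some $\mathcal K$, $\Psi$ and sequence of moves give*
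$$\mathbb E\,e_T^{\rm set}\geq\frac c{\sqrt q}\,\mathrm e^{-40N/q}.$$
*The same bound divided by $N^2$ holds in a finite game whose set $\mathcal K$ is known.*

**Corollary 2.** *There is a universal $\varepsilon_0>0$ such that, for all $d\geq6$ and $\varepsilon\leq\varepsilon_0$,*
$$N^{\rm set}(\varepsilon,d)=\Theta\Bigl(d\ln\Bigl(1+\frac1{d\varepsilon^2}\Bigr)\Bigr),$$
*with universal constants. If moreover $\varepsilon\leq d^{-3}$, knowing $\mathcal K$ does not change this order.*

**Proof.** For the upper bound, apply Theorem 4 with $n=\lceil(14/\varepsilon)^2\rceil$ and $h$ large.

Theorem 5 gives $N\geq(q/80)\ln\bigl(c^2/(q\varepsilon^2)\bigr)$. Take $q=\min\{\lfloor d/6\rfloor,\lfloor c^2/(4\varepsilon^2)\rfloor\}$, so that the argument of the logarithm is at least $4$. If the first term is the minimum, the bound has the stated order. Otherwise it is of order $\varepsilon^{-2}\geq d\ln\bigl(1+1/(d\varepsilon^2)\bigr)$.

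For known games, take $q=\lfloor d/6\rfloor$. As $N\leq q\,\mathrm e^{N/q}$, we get $\varepsilon\geq c\,q^{-5/2}\mathrm e^{-42N/q}$. When $\varepsilon\leq d^{-3}$, this yields $N\geq(q/42)\ln(c\,\varepsilon^{-1/6})$. ∎

### 5.3 Discussion

**When is the exchange rate $N^{-1/2}$ right?** For a fixed target set, it is right as long as $N$ is at most of order $d$. After that, the error decays exponentially in $N/d$. For the target read at the exact average, it is right for all $N$ as soon as $d\geq2$.

**The two notions of achievability.** Take $d=1$ and $A=4$. By Theorem 4 applied to the lifted payoffs, the weak notion needs $O(\ln(1/\varepsilon))$ calls, uniformly over games. By Theorem 2, the strong notion needs of order $1/\varepsilon$.

**Unknown horizon.** The proof of Theorem 4 also gives $\operatorname{dist}(\sum_{j\leq k}r'_j,k\mathcal S^\Psi)\leq7\sqrt n$ for every $k\leq n$. Restart the strategy with $n=h=2^i$ for $i=1,2,\dots$ By convexity, the cumulative errors of the periods add up. The error is then $O(\sqrt{\ln A}\;T^{-1/4})$ at every $T\geq2$, with $O(d\ln^2T)$ calls.

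**What is left open.** We count calls only. The barycenters can be approximated by log-concave sampling (Lovász and Vempala, 2007), but we do not analyze running times. Also, when both $A\geq4$ and $d\geq2$ are fixed and the width is arbitrary, we only place the cost of $e^{\rm avg}_T\leq\varepsilon$ between $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

## 6. Applications

In this section the moves have width at least $\omega$, and $\varepsilon_T$ denotes the error bound of Theorem 3.

### 6.1 Global cost functions

Let $C$ be a $G$-Lipschitz cost on the unit ball, not necessarily convex. Mannor et al. (Section 6.1) compare $C(\bar r_T)$ with the supremum $\phi^\Psi(\bar m_T)$ of $C$ over $\mathcal F^\Psi(\bar m_T)$. Their main choice of $\Psi(m)$ minimizes $x\mapsto C(x\odot m)$. Theorem 3 gives
$$C(\bar r_T)-\phi^\Psi(\bar m_T)\leq G\,\varepsilon_T$$
with $O(Ad\ln(AT/\omega))$ such minimizations, where their strategy performs about $\sqrt T$.

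### 6.2 Sample path constraints

Let $P$ and $Q$ be linear maps extracting a payoff and a cost from a vector of $\mathbb R^d$. Suppose that $Q(\Psi(m)\odot m)$ lies in a closed convex set $\Gamma$ for all $m\in\mathcal K$. Given a payoff set $\mathcal P$, the target of Mannor et al. (Section 6.2) is $\phi^\Psi(m)=\sup_{c\in\mathcal F^\Psi(m)}\operatorname{dist}(Pc,\mathcal P)$. Since $Q\mathcal F^\Psi(m)\subseteq\Gamma$, Theorem 3 gives
$$\operatorname{dist}\bigl(P\bar r_T,\mathcal P_{\phi^\Psi(\bar m_T)}\bigr)\leq\|P\|\,\varepsilon_T,\qquad\operatorname{dist}(Q\bar r_T,\Gamma)\leq\|Q\|\,\varepsilon_T,$$
with the same logarithmic number of constrained programs.

## Appendix A. Proof of Theorem 5

The opponent plays $q$ small games one after another, in disjoint groups of coordinates. Each consists of phases of geometrically growing lengths and stops at a random phase. A secret key prevents the decision-maker from studying a small game before it starts.

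**The game.** Let $\mathcal A=\{-1,1\}^q$, $J=2\lceil4N/q\rceil$, $M=8N$ and $u_j=2^{j-J}$. For $1\leq i\leq q$, $1\leq j\leq J$ and $1\leq\kappa\leq M$, let $m^{i,j,\kappa}_a$ vanish outside the $i$-th group of six coordinates, and on this group let it equal
$$\tfrac13\bigl(a_i,\ 1,\ u_j,\ u_j^2,\ \kappa/M,\ \kappa^2/M^2\bigr).$$
Let $\mathcal K^+$ be the convex hull of $0$ and of all these moves.

There are linear forms $\chi_i$, $b_i$, $\ell_{ij}$, $\ell'_{i\kappa}$ of the coordinates in group $i$ whose values at $m_a^{i,j',\kappa'}$ are, respectively,
$$a_i,\qquad1,\qquad(1-u_{j'}/u_j)^2,\qquad(\kappa'-\kappa)^2.$$
Expanding the squares bounds their norms by $3$, $3$, $3\cdot4^J$ and $12M^2$. For $m\in\mathcal K^+$, the last three forms take nonnegative values at $m_a$ that do not depend on $a$.

Say that $m\in\mathcal K^+$ *selects* the index $j$ in group $i$ if $\ell_{ij}<b_i/8$, and the key $\kappa$ if $\ell'_{i\kappa}<b_i/8$. The two squares above are at least $1/4$ when $j'\neq j$ and $\kappa'\neq\kappa$, respectively. So, in any decomposition of $m$, a selected index or key carries more than half of the weight $b_i$ of group $i$. A point therefore selects at most one index and one key in each group.

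**The response function.** Draw independent uniform signs $\xi_{ij}$ and keys $\kappa_i$. Let $\Psi(m)$ be the product distribution on $\mathcal A$ whose $i$-th coordinate has mean $\xi_{ij}$ if $m$ selects both $j$ and $\kappa_i$ in group $i$, and mean $0$ if there is no such $j$. Points outside $\mathcal K^+$ select nothing. The form
$$\phi_{ij}=b_i-\xi_{ij}\chi_i-16\,\ell_{ij}-16\,\ell'_{i\kappa_i}$$
is nonpositive at $\Psi(m)\odot m$ for all $m\in\mathcal K^+$. Indeed, if both selections occur, then $b_i-\xi_{ij}\chi_i=0$. Otherwise, $b_i-\xi_{ij}\chi_i\leq2b_i\leq16(\ell_{ij}+\ell'_{i\kappa_i})$.

For the unknown game, let $\mathcal K$ be the convex hull of $0$ and of the moves $m^{i,j,\kappa_i}$. The term $\ell'_{i\kappa_i}$ then vanishes on all payoffs and we delete it, so that $\|\phi_{ij}\|\leq B:=49\cdot4^J$. For the known game, take $\mathcal K=\mathcal K^+$, so that $\|\phi_{ij}\|\leq B:=49\cdot4^JM^2$. In both cases, $\phi_{ij}\leq0$ on $\mathcal S^\Psi$.

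**The moves.** Let $T\geq q\,33^J$ and $h=\lfloor T/(q\,33^J)\rfloor$. Draw independent uniform $j_1,\dots,j_q\in\{1,\dots,J\}$. Part $i$ consists of phases $j=1,\dots,j_i$, and phase $j$ repeats $m^{i,j,\kappa_i}$ for $33^{j-1}h$ rounds. After part $q$, the opponent plays $0$.

**The last sign is often unread.** Attach each call to the round that follows it, and let $N_i$ be the number of calls attached to part $i$. Let $U_i$ be the event that no call attached to parts $1,\dots,i$ selects both $j_i$ and $\kappa_i$ in group $i$.

First consider parts $1,\dots,i-1$ of a modified run in which the $i$-th coordinate of $\Psi$ always has mean $0$. This run is independent of $\kappa_i$ and selects at most $N$ keys in group $i$. The true run agrees with it unless $\kappa_i$ is one of them. So, with probability at least $1-N/M=7/8$, no call before part $i$ selects $\kappa_i$.

Next, let $N'_i$ be the number of calls attached to the first $J/2$ phases of part $i$ when all these phases are played. It is independent of $j_i$, and $N_i\geq N'_i$ when $j_i\geq J/2$. Hence $\mathbb EN'_i\leq2\,\mathbb EN_i$. At least $J/2-N'_i$ indices $j\leq J/2$ are selected by none of these calls. If $j_i$ is such an index and $\kappa_i$ was not selected earlier, then $U_i$ holds. Therefore
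$$\sum_{i=1}^q\mathbb P(U_i)\geq\sum_{i=1}^q\Bigl(\frac7{16}-\frac{2\,\mathbb EN_i}J\Bigr)\geq\frac{7q}{16}-\frac{2N}J\geq\frac{3q}{16}.$$

On $U_i$, flipping $\xi_{ij_i}$ changes nothing until the end of part $i$. It thus preserves $U_i$ and $\chi_i(\bar r_T)$. Call group $i$ *bad* if $\xi_{ij_i}\chi_i(\bar r_T)\leq0$. By this symmetry, the number $X$ of bad groups satisfies $\mathbb EX\geq3q/32$.

**The error.** Let $h_i=33^{j_i-1}h$ be the length of the last phase of part $i$. The earlier phases last at most $h_i/32$ rounds in total, and $(1-u_j/u_{j_i})^2\leq1$ for $j<j_i$. Thus
$$T\,b_i(\bar r_T)\geq h_i,\qquad T\,\ell_{ij_i}(\bar r_T)\leq h_i/32,\qquad\ell'_{i\kappa_i}(\bar r_T)=0.$$
In a bad group, it follows that $\phi_{ij_i}(\bar r_T)\geq h_i/(2T)\geq1/(4q\,33^J)$. On the coordinates of this group, $\bar r_T$ is then at distance at least $1/(4q\,33^JB)$ from every point of $\mathcal S^\Psi$. The groups are disjoint and $\sqrt X\geq X/\sqrt q$, so
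$$\mathbb E\,e_T^{\rm set}\geq\frac{\mathbb E\sqrt X}{4q\,33^JB}\geq\frac3{128\,\sqrt q\;33^JB}.$$
Both claims follow from $J\leq2+8N/q$ and $132^8\leq\mathrm e^{40}$. ∎

## Appendix B. Proof of Lemma 2

Item 1 is Grünbaum's inequality for log-concave densities (Lovász and Vempala, 2007), and item 4 is the inequality of Šidák (1967). We recall the short proofs of the other two. They use the fact that marginals of log-concave functions are log-concave (Prékopa, 1973).

*Item 2* is a comparison with the exponential law from reliability theory (Barlow and Proschan, 1965). Let $a=\mathbb EX$ and $S(x)=\mathbb P(X>x)$. The function $\ln S(x)+x/a$ is concave and vanishes at $0$. So $S(x)-\mathrm e^{-x/a}$ is nonnegative up to some point and nonpositive afterwards. Its integral is zero, hence its integral against the nonincreasing function $\mathrm e^{-\eta x}$ is nonnegative. Therefore
$$\mathbb E\,\mathrm e^{-\eta X}=1-\eta\int_0^\infty\mathrm e^{-\eta x}S(x)\,dx\leq1-\frac\eta{\eta+1/a}=\frac1{1+\eta a}.$$

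*Item 3.* Let $\pi(\zeta)$ be the probability of the convex set under $\mathcal N(\zeta,\beta I)$. This function is log-concave. If $\zeta$ is the mean before conditioning, then
$$\ln\mathbb E\,\mathrm e^{\langle u,w\rangle}-\frac{\beta\|u\|^2}2=\langle u,\zeta\rangle+\ln\frac{\pi(\zeta+\beta u)}{\pi(\zeta)}.$$
The left-hand side is thus concave in $u$. It vanishes at $0$, where its gradient is $\mathbb Ew$, so it is at most $\langle u,\mathbb Ew\rangle$. ∎
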